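\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}

\title{\bf A square-root law for covariate-adjusted causal bounds\\ with semi-competing risks data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With semi-competing risks data, causal effects among the always-diseased and the never-diseased are only partially identified, and baseline covariates narrow the bounds. When covariates are numerous, the usual strategy is to learn a simple covariate from one part of the data and to adjust for it in another. Yet a valid analysis might show that the bounds are narrow without finding any covariate that narrows them. We determine, up to logarithmic factors, the largest possible advantage of such analyses. We assume independent units, known treatment and censoring mechanisms satisfying positivity, and event times recorded on a finite grid. The covariate space, the covariate distribution and the outcome regression are unrestricted. We prove that if any valid test establishes a strict bound on an effect from $n$ observations, then adjustment for a learned discrete covariate establishes the same bound from $O\{Hn^2\log(nH)\}$ observations, where $H$ is logarithmic in the size of the grid. The covariate is built from polynomially many calls to the test. For risk differences under order preservation, it is binary. For conservative estimators, we show that a saving in sample size must be paid for by a proportional inflation of the variance. An example shows that, at fixed accuracy, both results are optimal up to logarithmic factors.
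\end{abstract}

\section{Introduction}

In a semi-competing risks study, each participant may be diagnosed with a disease, and death ends the opportunity for a diagnosis. An exposure can therefore change who is diagnosed as well as when. To obtain well-defined contrasts, \citet{nevo} applied the idea of principal stratification \citep{frangakis} to the order of the two events. They defined effects among the \emph{always-diseased}, who would be diagnosed under either exposure level, and among the \emph{never-diseased}, who would be diagnosed under neither. Their application was the effect of the APOE $\epsilon4$ allele on Alzheimer's disease and on death.

These effects are not identified, even under randomization. \citet{nevo} bounded them in the manner of \citet{zhang} and, following \citet{long}, narrowed the bounds by adjusting for one discrete covariate. In their data, adjusting for gender changed little. A modern cohort, however, may record an entire genome. The question is then how much \emph{any} valid analysis can extract from such covariates, and whether adjustment for a single discrete covariate can keep up with it.

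Existing methods for rich covariates rest on prediction. They estimate the conditional distribution of the outcomes and use the estimate to decide which expression for the bound applies to each unit \citep{semenova,levis}. \citet{ji} showed by duality that, in a randomized experiment, this gives valid inference however poor the estimate is, and sharp inference when it is accurate. \citet{deja} compresses the covariates into a few learned strata. We call this strategy \emph{learned stratification}. These results do not say how it compares with other valid analyses when the outcomes cannot yet be predicted.

There is reason to expect a gap. In some high-dimensional models, the accuracy of the best predictor can be estimated from far fewer observations than are needed to find a useful one \citep{kong}. With a discrete covariate, distribution-free inference on a regression function can be informative as long as the number of levels is well below the square of the sample size \citep{leebarber}. An analyst might thus be able to determine the sign of an effect while every covariate that can be learned from the data leaves the sign open.

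We show that this can happen, and that the saving is never much more than a square root. Under a known design and with times on a finite grid, our contributions are the following.
\begin{itemize}
\item Every valid test based on $n$ observations can be converted into a learned stratification that reaches the same conclusion from about $n^2$ observations (Theorem~\ref{thm:test}). The test is used as a black box. No smoothness, sparsity or model is assumed.
\item Every conservative estimator with standard deviation at most $\sigma\ge n^{-1/2}$ can be matched, to any fixed accuracy, by a learned stratification based on about $n^2\sigma^2$ observations (Theorem~\ref{thm:est}). Estimators with root-$n$ variability therefore save at most a constant factor, for a fixed grid and accuracy.
\item Both sample sizes are necessary, up to logarithmic factors, for the effect on disease risk among the always-diseased (Theorem~\ref{thm:sharp}).
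\end{itemize}

The closest earlier results come from computational learning theory. \citet{vadhan} and \citet{kothari} converted algorithms that tell structured labels from random ones into learning algorithms, using the hybrid argument of \citet{yao}. In \citet{kothari}, the sample size is cubed. Improving a forecast until a test cannot tell it from the truth is the method of \citet{trevisan} and \citet{dwork}, and correcting a forecast along the decisions that it implies appears in \citet{gopalan}. We use all of these ideas. The new ingredient is Proposition~\ref{prop:block}, which extracts from one block of data a correction whose second moment is of order $1/n$ rather than of order one. It is what reduces the cube to the optimal square.

\section{Notation and causal estimands}

Let $T_1(a)$ and $T_2(a)$ be the potential times of diagnosis and of death under exposure $a\in\{0,1\}$, with $T_1(a)=\infty$ if there is no diagnosis. Write $Y(a)=(T_1(a),T_2(a))$, $D(a)=I\{T_1(a)\le T_2(a)\}$ and $W=(Y(0),Y(1))$.

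\begin{assumption}\label{ass:grid}
Finite grid. All finite event times lie in $\{1,\dots,\tau\}$.
\end{assumption}

Let $\cY$ be the set of values of $Y(a)$, and let $\cW$ be the set of permitted values of $W$. We take either $\cW=\cY^2$, or the subset on which $D(0)\le D(1)$. The second choice is the \emph{order preservation} assumption of \citet{nevo}. Put
\[
H=\log|\cW|,\qquad\text{so that}\qquad 1\le H\le4\log(\tau+1).
\]
The baseline covariates $X$ take values in an arbitrary measurable space. A \emph{law} is a pair $F=(\mu,p)$, where $\mu$ is the distribution of $X$ and $p(w|x)$ is the conditional distribution of $W$ on $\cW$. Neither is restricted. Units are independent draws from $F$.

Let $A$ be the exposure received and let $T_C\in\{0,\dots,\tau\}$ be the censoring time.

\begin{assumption}\label{ass:design}
Known design. Given $X$, the pair $(A,T_C)$ is independent of $W$ and has a known distribution. The function $G_a(t|x)=\Pr(A=a,T_C\ge t|X=x)$ satisfies $G_a(\tau|x)\ge G_{\min}>0$.
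\end{assumption}

We observe $X$ and $O$, where $O$ consists of $A$ and the history of $Y(A)$ censored at $T_C$. When $\delta_2=I\{T_2(A)\le T_C\}$ equals one, $Y(A)$ is fully observed. Thus $O$ takes finitely many values, and its conditional distribution $\kappa(o|x,w)$ given $(X,W)$ is known.

\subsection{Stratum effects}

The always-diseased stratum is $ad=\{D(0)=D(1)=1\}$ and the never-diseased stratum is $nd=\{D(0)=D(1)=0\}$. For $\mathcal S\in\{ad,nd\}$ and $u:\cY\to[0,1]$, consider the effect
\begin{equation}\label{eq:effect}
E[u\{Y(1)\}-u\{Y(0)\}\mid\mathcal S].
\end{equation}
Risk differences correspond to $u=I\{T_j\le t\}$. Effects on restricted mean times have the same form after rescaling. For $\theta_0\in[-1,1]$, the stratum has positive probability and \eqref{eq:effect} exceeds $\theta_0$ exactly when $\theta(F)>0$, where
\begin{equation}\label{eq:c}
\theta(F)=E_F\,c(W),\qquad c(W)=I\{\mathcal S\}\,[u\{Y(1)\}-u\{Y(0)\}-\theta_0].
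\end{equation}
A lower confidence limit for \eqref{eq:effect} is therefore a family of tests of $\theta(F)\le0$. Upper limits are obtained by replacing $u$ with $1-u$.

Our results hold for any function $c$ on $\cW$. In particular, they also cover the time-varying survivor effects of \citet{comment}. We write $c_-=-\min_wc(w)$.

\subsection{Bounds and learned stratification}

For a distribution $r$ on $\cW$, let $\ell(r)$ be the smallest mean of $c$ among distributions on $\cW$ having the same two margins as $r$. The sharp lower bound on $\theta(F)$, adjusted for a function $Z$ of $X$, is
\[
\cL_Z(F)=E\,\ell\{\text{law of }W\text{ given }Z\}.
\]
Since $\ell$ is convex, $\cL_Z(F)\le\cL_X(F)\le\theta(F)$. We need the dual form of $\ell$. This is standard linear programming, and part (i) below is the dual form of the trimming bounds of \citet{zhang} and \citet{lee}.

\begin{proposition}\label{prop:dual}
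There are a finite set $\cZ$ and functions $\nu^z(w)=\nu_0^z(y_0)+\nu_1^z(y_1)$, $z\in\cZ$, such that $\nu^z\le c$ on $\cW$ and
\[
\ell(r)=\max_{z\in\cZ}\sum_wr(w)\nu^z(w)\quad\text{for every distribution }r\text{ on }\cW.
\]
For $c$ as in \eqref{eq:c}, they can be chosen as follows.
\begin{enumerate}[(i)]
\item Under order preservation, $\cZ=u(\cY)$ and $|\nu_a^z|\le2$. For a risk difference, $\cZ\subseteq\{0,1\}$.
\item Without order preservation, $|\nu_a^z|\le4$.
\end{enumerate}
\end{proposition}

All proofs are in the Supplementary Materials (SM); this one is in Section~\ref{pf:dual}. Define the observable scores
\[
s_z(X,O)=\frac{\delta_2\,\nu_A^z\{Y(A)\}}{G_A\{T_2(A)|X\}},\qquad b=\frac{\max_{z,a,y}|\nu_a^z(y)|}{G_{\min}}.
\]
Then $|s_z|\le b$ and $E\{s_z(X,O)|X,W\}=\nu^z(W)$, so also $|\nu^z|\le b$. A \emph{rule} is a map $\zeta$ from covariates to $\cZ$. Its \emph{value} is
\[
V(\zeta;F)=E_F\,s_{\zeta(X)}(X,O)=E_F\,\nu^{\zeta(X)}(W).
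\]
With $Z=\zeta(X)$, Proposition~\ref{prop:dual} gives
\begin{equation}\label{eq:chain}
V(\zeta;F)\le\cL_Z(F)\le\cL_X(F)\le\theta(F).
\end{equation}

A \emph{stratified test} learns a rule $\widehat\zeta$ from one sample. On $m$ further observations, it rejects $\theta(F)\le0$ when
\begin{equation}\label{eq:strat}
\frac1m\sum_{i=1}^ms_{\widehat\zeta(X_i)}(X_i,O_i)>b\sqrt{\frac{2\log(1/\alpha)}{m}}.
\end{equation}
By \eqref{eq:chain} and Hoeffding's inequality, it has level $\alpha$ under every law. This is a finite-sample version of the dual bounds of \citet{ji}. Apart from the design weights, \eqref{eq:strat} uses the covariates only through the discrete variable $\widehat\zeta(X)$.

\section{The square-root law}

We compare learned stratification with arbitrary, possibly randomized, procedures based on $n\ge2$ observations. A test $\psi$ has \emph{level $\alpha$ at $\mu$} if $E_F\psi\le\alpha$ for every law $F=(\mu,p)$ with $\theta(F)\le0$. An estimator $\widehat L$ is \emph{conservative at $\mu$} if $E_F\widehat L\le\theta(F)$ for every law $F=(\mu,p)$. The competing procedure may thus exploit exact knowledge of the covariate distribution. The learning algorithms below are not given $\mu$.

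\subsection{Tests and confidence limits}

\begin{theorem}\label{thm:test}
Suppose that Assumptions~\ref{ass:grid} and~\ref{ass:design} hold and that $c_->0$. Fix $\alpha,\beta,\Delta\in(0,1)$. There is a constant $C$, depending only on $\alpha,\beta,\Delta$ and $b/c_-$, with the following property. For every test $\psi$ on $n$ observations, there is an algorithm that returns a rule $\widehat\zeta$ from at most
\[
N=CHn^2\log(nH)
\]
observations, using a number of calls to $\psi$ that is polynomial in $n$ and $\tau$. If $F=(\mu,p)$ is any law such that $\psi$ has level $\alpha$ at $\mu$ and $E_F\psi\ge\alpha+\Delta$, then
\[
\Pr{}_F\Big\{V(\widehat\zeta;F)\ge\frac{c_-\Delta}{16n}\Big\}\ge1-\beta.
\]
With at most $Cn^2$ further observations, the stratified test \eqref{eq:strat} has power at least $1-2\beta$ at every such $F$.
\end{theorem}

The proof is in Section~\ref{pf:test} of the SM. The two tests concern the same hypothesis, so nothing is lost in the threshold $\theta_0$. For example, suppose that under order preservation some valid analysis of $n$ genomes has power to show that an exposure raises the risk of diagnosis by age 80 among the always-diseased. Then about $n^2$ participants suffice to find a division of the population into \emph{two} groups for which the adjusted lower bound is positive.

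\subsection{Estimators}

\begin{theorem}\label{thm:est}
Suppose that Assumptions~\ref{ass:grid} and~\ref{ass:design} hold. Let $\widehat L$ be an estimator on $n$ observations, let $\sigma>0$, and let $N$ be a multiple of $n$. There is an algorithm that returns a rule $\widehat\zeta$ from $N$ observations, using a number of calls to $\widehat L$ that is polynomial in $N$ and $\tau$, with the following property. If $\widehat L$ is conservative at $\mu$ and has variance at most $\sigma^2$ under every law with covariate distribution $\mu$, then for every $F=(\mu,p)$,
\[
E_FV(\widehat\zeta;F)\ \ge\ E_F\widehat L-2\pi\big(n\sigma+b\sqrt n\big)\sqrt{H/N}.
\]
\end{theorem}

The proof is in Section~\ref{pf:est} of the SM. To match $\widehat L$ within $\epsilon$, it suffices to multiply the sample size by a factor of order $H(n\sigma^2+b^2)/\epsilon^2$. The term $n\sigma^2$ is the inflation of the variance relative to the parametric order $1/n$.

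The two theorems reduce questions about all valid analyses to questions about learning one discrete covariate. For a class $\cF$ of laws, let $n^*(\cF)$ be the least $n\ge2$ at which some test has level $0.05$ at every $\mu$ and power at least $0.9$ throughout $\cF$. Let $N^*(\cF)$ be the corresponding total sample size for stratified tests.

\begin{corollary}\label{cor}
Under Assumptions~\ref{ass:grid} and~\ref{ass:design}, let $\cF$ be any class of laws.
\begin{enumerate}[(i)]
\item If $c_->0$, then $n^*\le N^*\le CH(n^*)^2\log(n^*H)$, where $C$ depends only on $b/c_-$.
\item There are uniformly bounded estimators $\widehat L_n$, conservative at every $\mu$, with $\sup_{F\in\cF}\{\cL_X(F)-E_F\widehat L_n\}\to0$ if and only if there are learned rules $\widehat\zeta_N$ with $\sup_{F\in\cF}\{\cL_X(F)-E_FV(\widehat\zeta_N;F)\}\to0$.
\end{enumerate}
\end{corollary}

Part (i) is Theorem~\ref{thm:test} with $\alpha=\beta=0.05$ and $\Delta=0.85$. In part (ii), one direction is Theorem~\ref{thm:est} with $n\to\infty$ and $N/n^2\to\infty$. For the other, use the left side of \eqref{eq:strat} as the estimator.

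\subsection{The square is necessary}

Consider the effect on the risk of diagnosis at the first time point among the always-diseased. That is, take $\mathcal S=ad$, $u=I\{T_1\le1\}$ and $\theta_0=0$ in \eqref{eq:c}. Assume order preservation, exposure assigned by a fair coin, and no censoring.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that the following holds for all integers $d\ge0$ and $k\ge1$. There are a grid with $(d+1)\log2\le H\le C(d+1)\log(d+2)$ and a finite class $\cF$ of laws, with a common covariate distribution $\mu$ and with $\theta(F)=1/4$, such that:
\begin{enumerate}[(i)]
\item For every $n\ge\max(2,\sqrt k)$, some estimator $\widehat L$ is conservative at $\mu$, has mean $1/4$ throughout $\cF$, and has variance at most $C(1/n+k/n^2)$ under every law with covariate distribution $\mu$. The test $I\{\widehat L>1/8\}$ has level $C\sqrt k/n$ at $\mu$ and power at least $1-C\sqrt k/n$ on $\cF$. If $d=0$, conservativeness and the level hold at every covariate distribution.
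\item For every algorithm that learns a covariate $Z$ with at most $m$ levels from $N$ observations, some $F\in\cF$ satisfies
\[
E_F\cL_Z(F)\le-\frac14+\epsilon,\qquad\Pr{}_F\{\cL_Z(F)>0\}\le4\epsilon,\qquad\text{where }\epsilon=\frac{2N}{k(d+1)}+\sqrt{\frac mk}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:sharp} of the SM. Take $n$ large and $k$ a small multiple of $n^2$. Then $n$ observations establish that the effect is positive. A stratified test has power at most $\alpha+4\epsilon$ somewhere in $\cF$, so it needs a sample size of order at least $n^2(d+1)$, and hence of order at least $n^2H/\log(2H)$. Theorem~\ref{thm:test} is therefore optimal in both $n$ and $H$, up to logarithms of these quantities.

For $n\le k\le n^2$, we may take $\sigma^2$ of order $k/n^2$. Matching $\widehat L$ within $1/4$ then requires of order $n^2\sigma^2H/\log(2H)$ observations. Thus Theorem~\ref{thm:est} is optimal at fixed accuracy, up to the factor $\log(2H)$, over the whole range of variances from order $1/n$ to order one. When $d=0$, the example needs only three time points and about $2\log_2n$ binary covariates.

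\section{Learning the stratification}\label{sec:alg}

A \emph{forecast} is a strictly positive conditional distribution $q(w|x)$ on $\cW$. It describes both worlds, so data simulated from it obey the design and, when it is imposed, order preservation. The competing procedure must therefore be valid on such data. Write
\[
\widetilde q(o|x)=\sum_w\kappa(o|x,w)q(w|x),
\]
define $\widetilde p$ in the same way, and let $E_q$ denote expectation under $(\mu,q)$. The forecast suggests the rule
\[
\zeta_q(x)=\arg\max_{z\in\cZ}\sum_wq(w|x)\nu^z(w),
\]
with ties broken in a fixed order. By Proposition~\ref{prop:dual}, $V\{\zeta_q;(\mu,q)\}=\cL_X(\mu,q)$.

Suppose that the procedure outperforms $\zeta_q$ on real data. It cannot do so on data simulated from $q$, because there $\zeta_q$ attains the sharp bound. We thus have a statistic $\phi$ whose mean differs between real and simulated data. The next construction turns this difference into a correction of $q$.

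\subsection{A correction from one block}\label{sec:block}

Let $\phi$ be a statistic of $n$ observations, with internal randomness $\xi$. We include in $\xi$ a uniformly random permutation of the observations. This does not change the distribution of $\phi$ on an independent and identically distributed sample.

Take one block of real observations $(X_i,O_i)$, $i=2,\dots,n$. Using this same block, repeat the following steps $n$ times independently.
\begin{enumerate}
\item Draw $\lambda$ from the density $\rho(\lambda)=1/\{\pi\sqrt{\lambda(1-\lambda)}\}$ on $(0,1)$, and draw $\xi$.
\item Independently for each $i$, set $O_i^*=O_i$ with probability $\lambda$. Otherwise draw $O_i^*$ from $\widetilde q(\cdot|X_i)$.
\item Define $h(x,o)=\phi\{(x,o),(X_2,O_2^*),\dots,(X_n,O_n^*);\xi\}$ and
\[
f(x,o)=\frac{h(x,o)-\sum_{o'}\widetilde q(o'|x)h(x,o')}{\rho(\lambda)}.
\]
\end{enumerate}
Let $\bar f$ be the average of the $n$ resulting functions $f$, and put $g(x,w)=\sum_o\kappa(o|x,w)\bar f(x,o)$.

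\begin{proposition}\label{prop:block}
Suppose that $\Var(\phi)\le\sigma^2$ under $(\mu,\lambda p+(1-\lambda)q)$ for every $\lambda\in[0,1]$. Then $\sum_wq(w|x)g(x,w)=0$ for all $x$, and
\[
E\int\sum_wp\,g\,d\mu=\frac{E_p\phi-E_q\phi}{n},\qquad
E\int\sum_w(p+q)\,g^2\,d\mu\le\frac{2\pi^2\sigma^2}{n}.
\]
\end{proposition}

The proof is in Section~\ref{pf:block} of the SM. The usual hybrid argument gives the same mean, but bounds the second moment only by a constant. It then requires of order $n^2$ corrections, each consuming $n$ observations. With Proposition~\ref{prop:block}, of order $n$ corrections suffice.

Given a correction $g$ and a step size $\eta>0$, we update the forecast by
\begin{equation}\label{eq:update}
q^+(w|x)=\frac{q(w|x)\,\omega\{\eta g(x,w)\}}{\sum_{w'}q(w'|x)\,\omega\{\eta g(x,w')\}},\qquad\omega(t)=t+\sqrt{1+t^2}.
\end{equation}
Using $\omega$ in place of the exponential, in the spirit of \citet{catoni}, removes any need for $\phi$ to be bounded. Both algorithms start from the uniform forecast. A forecast is evaluated at a new $x$ by replaying the stored updates in order. Each correction from a block costs $n$ calls to $\phi$ for each value of $o$, which gives the polynomial counts in the theorems.

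\subsection{The algorithm for an estimator}\label{sec:algest}

Put $M=N/n$ and $\sigma_*=\sigma+b/\sqrt n$. Make $M$ updates with step size $\eta=\sqrt{nH/M}/(\pi\sigma_*)$. At the current forecast $q$, use a fresh block and the statistic
\begin{equation}\label{eq:phiq}
\phi_q=\widehat L-\frac1n\sum_{i=1}^ns_{\zeta_q(X_i)}(X_i,O_i).
\end{equation}
Return $\zeta_q$ for a forecast chosen uniformly among the $M$ forecasts at which updates were made.

\subsection{The algorithm for a test}\label{sec:algtest}

Put
\[
\varepsilon=\frac{c_-\Delta}{4n},\qquad a_1=\frac{\Delta^2}{4\pi^2n},\qquad a_2=\frac{\varepsilon^2}{64b^2},\qquad M_j=\Big\lceil\frac{4H}{\beta a_j}\Big\rceil,\qquad K=\Big\lceil\frac{32}{\Delta^2}\log\frac{8M_1M_2}{\beta}\Big\rceil.
\]
The algorithm runs in rounds. At the start of a round, draw $K$ fresh blocks of $n$ covariate values. To \emph{check} the current forecast $q$, simulate new outcomes from $\widetilde q$ at these covariates and compute the average of $\psi$ over the $K$ simulated data sets.
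\begin{itemize}
\item If the average exceeds $\alpha+3\Delta/8$, make a \emph{descent step}. This is \eqref{eq:update} with $\eta=\varepsilon/(16b^2)$ and
\[
g(x,w)=\sum_{w'}q(w'|x)\nu^{\zeta_q(x)}(w')-\nu^{\zeta_q(x)}(w).
\]
Then check the new forecast, using the same covariates.
\item Otherwise, make a \emph{data step}. This is \eqref{eq:update} with $\eta=\Delta/\pi^2$ and the correction of Section~\ref{sec:block}, computed from $\phi=\psi$ and a fresh block. The round then ends.
\end{itemize}
Stop as soon as there have been $M_1$ data steps or $M_2$ descent steps in total. Among the rules $\zeta_q$ of all checked forecasts, return the one with the largest average score on
\[
m_0=\big\lceil128\,b^2\varepsilon^{-2}\log\{4(M_1+M_2)/\beta\}\big\rceil
\]
fresh observations.

\section{Discussion}

Adjustment for one discrete covariate looks like the crudest way of using baseline information. Our results show that, once the covariate may be learned, it can reach every conclusion about a stratum effect that any valid test can reach. The price is at most a squaring of the sample size, up to logarithmic factors, and this price is sometimes paid in full. Consequently, the failure of all learned stratifications at a given sample size does not show that the data are uninformative. If they must all fail at sample size $N$, however, then every valid analysis fails at sample sizes somewhat below $\sqrt N$.

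The proofs of Theorems~\ref{thm:test} and~\ref{thm:est} use the semi-competing risks structure only through Proposition~\ref{prop:dual} and the scores $s_z$. They therefore apply to the mean of any function of two finitely-valued potential outcomes in a randomized experiment, under any restriction on their joint support. Also, $H$ enters only as a bound on the average Kullback--Leibler divergence between the truth and the initial forecast. With a better initial forecast, any such bound that is at least one can be used instead.

Several limitations remain. The learning algorithm is built from the procedure that it matches, so we do not obtain a single algorithm that matches all procedures. Its constants are not tuned for practice. We do not know whether the factor $\log(nH)$ in Theorem~\ref{thm:test} is needed, or whether the dependence on the accuracy in Theorem~\ref{thm:est} is optimal. Finally, unknown treatment or censoring mechanisms and delayed entry are not covered.

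\appendix
\section{Supplementary Materials: proofs}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{pf:dual}

By linear programming duality, $\ell(r)$ is the maximum of $\sum_wr(w)\{\nu_0(y_0)+\nu_1(y_1)\}$ over the polyhedron defined by $\nu_0+\nu_1\le c$ on $\cW$. This polyhedron does not depend on $r$, and it is the sum of a polytope and a cone. Each maximum is finite, so it is attained at a vertex of the polytope. This gives the finite family.

For (i), write $D_a=D(a)$ and $u_a=u\{Y(a)\}$. If $\mathcal S=ad$, then $I\{\mathcal S\}=D_0$. For $z\in u(\cY)$, take
\[
\nu_0^z=D_0(z-u_0-\theta_0),\qquad\nu_1^z=-D_1(z-u_1)_+.
\]
Then $c-\nu^z=D_0(u_1-z)_++(D_1-D_0)(z-u_1)_+\ge0$. Given two margins, pair the mass having $D_0=1$ with the smallest values of $u_1$ among the mass having $D_1=1$, and let $z$ be the cut point. This coupling preserves order and has $c=\nu^z$ almost surely. If $\mathcal S=nd$, take
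\[
\nu_0^z=-(1-D_0)(u_0-z)_+,\qquad\nu_1^z=(1-D_1)(u_1-z-\theta_0).
\]
Then $c-\nu^z=(1-D_1)(z-u_0)_++(D_1-D_0)(u_0-z)_+\ge0$. Equality is attained by pairing the mass having $D_1=0$ with the smallest values of $u_0$ among the mass having $D_0=0$.

For (ii), note that $|c|\le2$. Shift each pair by opposite constants so that $\max\nu_0=0$. Replace $\nu_1(y_1)$ by $\min_{y_0}\{c(y_0,y_1)-\nu_0(y_0)\}$, which lies in $[-2,2]$. Then replace $\nu_0(y_0)$ by $\min_{y_1}\{c(y_0,y_1)-\nu_1(y_1)\}$, which lies in $[-4,4]$. Both replacements preserve feasibility and can only increase the functions. \qed

\medskip
We record one consequence. For a forecast $q$, let $q^\circ(\cdot|x)$ be the minimizer that defines $\ell\{q(\cdot|x)\}$, chosen measurably as the first optimal basic solution. The distribution of $(X,O)$ depends on a law only through $\mu$ and the two conditional margins. Hence
\begin{equation}\label{eq:circ}
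(\mu,q^\circ)\text{ and }(\mu,q)\text{ generate the same observed data, and }\theta(\mu,q^\circ)=\cL_X(\mu,q).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:block}}\label{pf:block}

The centering holds because $\sum_o\widetilde q(o|x)f(x,o)=0$. Moreover $\sum_wpg=\sum_o\widetilde p\bar f$, and Jensen's inequality gives $\sum_w(p+q)g^2\le\sum_o(\widetilde p+\widetilde q)\bar f^2$. It therefore suffices to study $\bar f$.

For the analysis, add an independent real observation $(X_1,O_1)$, and let $\mathcal D$ denote all $n$ real observations. Fix $\lambda$ and generate $O_1^*$ by the same rule as the others. Unconditionally, the pairs $(X_i,O_i^*)$ are an independent sample from the law $(\mu,\lambda p+(1-\lambda)q)$. Let $\phi^*$ be the value of $\phi$ on this sample, so that $\Var(\phi^*)\le\sigma^2$.

\emph{The mean.} Let $e(\lambda)=E\phi^*$. Any product law whose factors are $\widetilde p$ or $\widetilde q$ has density at most $2^n$ with respect to the product law at $\lambda=1/2$. So $\phi$ is integrable under each of them, and $e$ is a polynomial. Differentiating the product and using the random permutation in $\xi$, we get
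\[
e'(\lambda)=n\,E\sum_o(\widetilde p-\widetilde q)(o|X_1)\,h(X_1,o).
\]
Now average over $\lambda$. The density $\rho$ cancels, and
\[
E\int\sum_o\widetilde pf\,d\mu=\frac1n\int_0^1e'(\lambda)\,d\lambda=\frac{E_p\phi-E_q\phi}{n}.
\]
The average $\bar f$ has the same mean.

\emph{The second moment.} For a random function $v(x,o)$ that is independent of $(X_1,O_1)$, write $\widetilde qv(x)=\sum_o\widetilde q(o|x)v(x,o)$ and define the Hilbert seminorm
\[
\|v\|^2=E\sum_o(\widetilde p+\widetilde q)(o|X_1)\,\{v(X_1,o)-\widetilde qv(X_1)\}^2.
\]
Fix $\lambda$ again, and let $\Var_1$ denote variance over $O_1^*$ with everything else held fixed. Since $O_1^*$ is a mixture of the point mass at $O_1$ and $\widetilde q(\cdot|X_1)$,
\[
\Var_1v(X_1,O_1^*)=(1-\lambda)\Var_{\widetilde q}\,v(X_1,\cdot)+\lambda(1-\lambda)\{v(X_1,O_1)-\widetilde qv(X_1)\}^2.
\]
Given $X_1$, the outcome $O_1$ has distribution $\widetilde p$. Taking expectations gives
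\begin{equation}\label{eq:norm}
\lambda(1-\lambda)\|v\|^2\le E\Var_1v(X_1,O_1^*).
\end{equation}

We apply \eqref{eq:norm} twice. First take $v=h$. Then $h(X_1,O_1^*)=\phi^*$, so the right side is an expected conditional variance of $\phi^*$. It is at most $\sigma^2$.

Next take $v=h_\lambda$, the conditional mean of $h$ given the real block, at this value of $\lambda$. Then $h_\lambda(X_1,O_1^*)=E(\phi^*|\mathcal D,O_1^*)$. Given $\mathcal D$, the variables $O_1^*,\dots,O_n^*$ are independent. The centered projections of $\phi^*$ on them are therefore orthogonal, and Bessel's inequality gives
\[
\sum_{i=1}^n\Var\{E(\phi^*|\mathcal D,O_i^*)\mid\mathcal D\}\le\Var(\phi^*|\mathcal D).
\]
By exchangeability, the $n$ terms have the same expectation. The right side of \eqref{eq:norm} is thus at most $\sigma^2/n$.

We now average over $\lambda$, using $\int_0^1\{\rho(\lambda)\lambda(1-\lambda)\}^{-1}d\lambda=\pi^2$. The first bound gives $\|f\|^2\le\pi^2\sigma^2$. The second, together with Jensen's inequality, gives $\|E(f|\text{block})\|^2\le\pi^2\sigma^2/n$. The $n$ copies of $f$ are independent and identically distributed given the block, so
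\[
\|\bar f\|^2\le\|E(f|\text{block})\|^2+\frac{\|f\|^2}{n}\le\frac{2\pi^2\sigma^2}{n}.
\]
Since $\widetilde q\bar f=0$, this is the required bound. \qed

\subsection{The effect of one update}

Define
\[
\Phi(q)=\int\sum_wp(w|x)\log\frac{p(w|x)}{q(w|x)}\,d\mu(x).
\]
This quantity is nonnegative, and it is at most $H$ at the uniform forecast. We have $0<\omega(t)\le1+t+t^2/2$. Since $\omega(t)\omega(-t)=1$, we also have $\log\omega(t)\ge t-t^2/2$. Hence, whenever $\sum_wqg=0$, the update \eqref{eq:update} satisfies
\begin{align}
\Phi(q)-\Phi(q^+)&=\int\Big[\sum_wp\log\omega(\eta g)-\log\sum_wq\,\omega(\eta g)\Big]d\mu\notag\\
&\ge\eta\int\sum_wpg\,d\mu-\frac{\eta^2}{2}\int\sum_w(p+q)g^2\,d\mu.\label{eq:drop}
\end{align}
For the correction of Proposition~\ref{prop:block}, it follows that, conditionally on the past,
\begin{equation}\label{eq:edrop}
E\{\Phi(q)-\Phi(q^+)\}\ge\frac{\eta(E_p\phi-E_q\phi)-\pi^2\eta^2\sigma^2}{n}.
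\end{equation}
In both algorithms the right side of \eqref{eq:drop} is integrable. By induction, $\Phi$ is integrable after every step.

\subsection{Proof of Theorem~\ref{thm:test}}\label{pf:test}

Use the algorithm of Section~\ref{sec:algtest}.

\emph{Step 1: frequent rejection implies a margin.} We claim that for every forecast $q$,
\begin{equation}\label{eq:margin}
E_q\psi>\alpha+\Delta/4\quad\Longrightarrow\quad\cL_X(\mu,q)>\varepsilon.
\end{equation}
Suppose that $\cL_X(\mu,q)\le\varepsilon$, and put $t=\Delta/(4n)$. Let $q'$ be the mixture of $q^\circ$, with weight $1-t$, and a point mass at a minimizer of $c$, with weight $t$. By \eqref{eq:circ}, $\theta(\mu,q')\le(1-t)\varepsilon-tc_-\le0$, so $E_{q'}\psi\le\alpha$. Samples of size $n$ from $q'$ and from $q^\circ$ differ by at most $nt=\Delta/4$ in total variation. Therefore $E_q\psi=E_{q^\circ}\psi\le\alpha+\Delta/4$, which proves \eqref{eq:margin}.

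\emph{Step 2: the checks are accurate.} Call a check of $q$ \emph{accurate} if its average is within $\Delta/8$ of $E_q\psi$. A descent step uses no data. Consequently, the sequence of forecasts that could be checked in a round is determined before the covariates of that round are drawn. At most $M_2$ of them can be checked, and there are at most $M_1$ rounds. By Hoeffding's inequality and a union bound, the probability of any inaccurate check is at most
\[
2M_1M_2\exp(-K\Delta^2/32)\le\beta/4.
\]

\emph{Step 3: progress continues until a good rule appears.} Call $q$ \emph{good} if $V(\zeta_q;F)\ge\varepsilon/2$. Call a step \emph{regular} if all checks so far, including the one that triggered it, were accurate and concerned forecasts that are not good. The regular steps form an initial segment of the run. Whether a step is regular is determined before any fresh block or randomness for its correction is drawn.

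At a regular data step, $E_q\psi\le\alpha+\Delta/2$, and so $E_p\psi-E_q\psi\ge\Delta/2$. A test has variance at most $1/4$. By \eqref{eq:edrop} with $\eta=\Delta/\pi^2$, the conditional expected decrease in $\Phi$ is at least $a_1$.

At a regular descent step, $E_q\psi>\alpha+\Delta/4$. By \eqref{eq:margin}, and because $q$ is not good,
\[
\int\sum_wpg\,d\mu=\cL_X(\mu,q)-V(\zeta_q;F)\ge\varepsilon/2.
\]
Since $|g|\le2b$, inequality \eqref{eq:drop} shows that $\Phi$ decreases by at least $\eta\varepsilon/2-4\eta^2b^2=a_2$.

Let $N_1$ and $N_2$ count the regular data steps and the regular descent steps. The total number of steps is bounded, so summing the decreases gives $E(a_1N_1+a_2N_2)\le H$. If every step of the run is regular, then $N_1=M_1$ or $N_2=M_2$, and so $a_1N_1+a_2N_2\ge4H/\beta$. By Markov's inequality, this has probability at most $\beta/4$. Together with Step 2, this shows that some checked forecast is good with probability at least $1-\beta/2$.

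\emph{Step 4: selection.} At most $M_1+M_2$ rules are compared. For each, the average score differs from the value by more than $\varepsilon/8$ with probability at most $2\exp\{-m_0\varepsilon^2/(128b^2)\}$. The union of these events has probability at most $\beta/2$. Thus, with probability at least $1-\beta$,
\[
V(\widehat\zeta;F)\ge\frac\varepsilon4=\frac{c_-\Delta}{16n}.
\]
We have $M_1=O(nH)$, $M_2=O(n^2H)$ and $K=O\{\log(nH)\}$. The number of observations used is at most $M_1(K+1)n+m_0=O\{Hn^2\log(nH)\}$.

\emph{Step 5: the final test.} Choose $m=O(n^2)$ so that
\[
b\sqrt{2/m}\,\Big\{\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\Big\}<\varepsilon/4.
\]
On the event $V(\widehat\zeta;F)\ge\varepsilon/4$, Hoeffding's inequality shows that \eqref{eq:strat} holds with conditional probability at least $1-\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}\label{pf:est}

Use the algorithm of Section~\ref{sec:algest}. For a fixed forecast $q$, the statistic \eqref{eq:phiq} has standard deviation at most $\sigma_*$ under every law with covariate distribution $\mu$. By \eqref{eq:circ} and conservativeness, $E_q\phi_q=E_q\widehat L-\cL_X(\mu,q)\le0$. Therefore
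\[
E_p\phi_q-E_q\phi_q\ge E_F\widehat L-V(\zeta_q;F).
\]
Sum \eqref{eq:edrop} over the $M$ updates. The total decrease in $\Phi$ is at most $H$, so
\[
E_F\widehat L-E_FV(\widehat\zeta;F)\le\frac{nH}{\eta M}+\pi^2\eta\sigma_*^2=2\pi\sigma_*\sqrt{\frac{nH}{M}}=2\pi n\sigma_*\sqrt{\frac HN}.
\]
Since $n\sigma_*=n\sigma+b\sqrt n$, this is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

The construction combines collision statistics \citep{goldreich} with the symmetric polynomials used for key distribution by \citet{blom} and \citet{blundo}.

\emph{The class.} Let $\mathbb F$ be the field with $Q$ elements, where $Q$ is the least power of two with $Q\ge2d+2$. Let $\chi:\mathbb F\to\{0,1\}$ take each value equally often. Put $\tau=Q^{d+1}+1$. The stated bounds on $H$ follow from $\log\tau\le H\le4\log(\tau+1)$.

Identify the times $2,\dots,\tau$ with the polynomials over $\mathbb F$ of degree at most $d$, and assign the zero polynomial to time 1. The covariate is $X=(J,S,U)$, with values in $\{1,\dots,k\}\times(\mathbb F\setminus\{0\})\times\{0,1\}$, and $\mu$ is uniform. Under any law, let $R_a$ be the polynomial assigned to $T_2(a)$, and put
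\[
B_a=I\{T_1(a)\le1\},\qquad D_a=D(a),\qquad I_a=U+\chi\{R_a(0)\}\bmod2.
\]
Order preservation and $B_0\le D_0$ give $c=D_0B_1-B_0$.

Let $P=(P_1,\dots,P_k)$ be symmetric bivariate polynomials over $\mathbb F$, of degree at most $d$ in each variable. Under the law $F_P$, set $R_0=R_1=P_J(S,\cdot)$, so that $I_0=I_1$. If $I_0=1$, then $T_1(1)=1$ and $T_1(0)$ is uniform on $\{1,2\}$. If $I_0=0$, then $T_1(1)=2$ and $T_1(0)=\infty$. Order preservation holds. Since $\Pr(I_0=1)=1/2$, we have $\theta(F_P)=1/4$. Let $\cF$ be the set of all $F_P$.

\emph{Proof of (i).} Consider any law under which $S$ is uniform given $J$. When $d=0$, this is every law, since $S$ is constant. Write $\mu_j=\Pr(J=j)$ and $\varrho=k\sum_j\mu_j^2\ge1$. Let primes denote a second, independent unit, and define
\[
\Gamma=\Pr(D_0\ne I_0)+\Pr(B_1\ne I_1)+4k\sum_{a=0}^1\Pr\{J=J',\,R_a(S')\ne R_0'(S)\}+3(\varrho-1).
\]
Put $e_j=\Pr(R_0\ne R_1|J=j)$. Two distinct polynomials of degree at most $d$ agree at fewer than half of the nonzero field elements. Hence
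\[
\frac{e_j}{2}\le\Pr\{R_0(S')\ne R_1(S')\mid J=J'=j\}\le\sum_{a=0}^1\Pr\{R_a(S')\ne R_0'(S)\mid J=J'=j\}.
\]
By treating the cases $k\mu_j\ge1/2$ and $k\mu_j<1/2$ separately, we also have
\[
\mu_je_j\le2k\mu_j^2e_j+\frac2k(k\mu_j-1)^2.
\]
Sum over $j$, noting that $\sum_j(k\mu_j-1)^2/k=\varrho-1$. Since $R_0=R_1$ implies $I_0=I_1$, we obtain $\Pr(D_0\ne B_1)\le\Gamma-(\varrho-1)$. Now $2D_0B_1=D_0+B_1-I\{D_0\ne B_1\}$, and therefore
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{ED_0+EB_1-\Gamma}{2}-EB_0\ \le\ \theta(F)-\frac{\varrho-1}{2}.
\end{equation}
Under $F_P$, the symmetry of the $P_j$ gives $\Gamma=0$, so $\Lambda=1/4$.

Every term of $\Lambda$ involves at most two units and at most one potential outcome from each, since $\varrho=k\Pr(J=J')$. Inverse probability weighting thus gives an unbiased $U$-statistic $\widehat L$ of order two for $\Lambda$. It is conservative by \eqref{eq:Lambda}.

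The kernel of $\widehat L$ is bounded in absolute value by $C(1+kI\{J=J'\})$. Its conditional mean given one unit is therefore bounded by $C(1+k\mu_J)$. The variance formula for $U$-statistics gives
\[
\Var(\widehat L)\le C\Big(\frac{1+k^2\sum_j\mu_j^3}{n}+\frac{k\varrho}{n^2}\Big).
\]
At $\mu$, this is at most $C(1/n+k/n^2)$. In general $\sum_j\mu_j^3\le(\varrho/k)^{3/2}$, so for $k\le n^2$ the variance is at most $C\varrho^2\sqrt k/n$.

If $\theta(F)\le0$, then \eqref{eq:Lambda} gives $1/8-\Lambda\ge\varrho/8$. Chebyshev's inequality yields $\Pr(\widehat L>1/8)\le C\sqrt k/n$. Under $F_P$, the same inequality yields $\Pr(\widehat L\le1/8)\le C\sqrt k/n$.

\emph{Proof of (ii).} Under $F_P$, we have $D_1=1$ and $D_0=B_1=I_0$. Within a level $z$ of $Z$, the least possible probability of $D_0=B_1=1$ is $\{2\Pr(I_0=1|Z=z)-1\}_+$. Thus
\begin{equation}\label{eq:LZ}
\cL_Z(F_P)+\frac14=\sum_z\Big[\int(2I_0-1)I\{Z=z\}\,d\mu\Big]_+\ge0.
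\end{equation}

Draw $P$ uniformly. Condition on the $N$ training observations and on the randomness of the algorithm, so that $Z$ is a fixed function. The $P_j$ remain independent, and each is uniform subject to its observed restrictions $P_j(s,\cdot)$.

Call a cell $(j,s)$ \emph{revealed} if it occurs in the training sample, or if more than $d$ training units have $J=j$. The revealed cells have total mass at most
\[
\frac{N}{k(Q-1)}+\frac{N}{k(d+1)}\le\frac{2N}{k(d+1)}.
\]

Suppose that $(j,s)$ is not revealed. Let $v(x)=\prod(x-s')$, where $s'$ ranges over the distinct values of $S$ observed with $J=j$. There are at most $d$ of these. For $t\in\mathbb F$, adding $t\,v(x)v(y)$ to $P_j(x,y)$ preserves its conditional distribution and shifts $P_j(s,0)$ by $t\,v(s)v(0)$. Since $v(s)v(0)\ne0$, the value $P_j(s,0)$ is conditionally uniform. Hence $2I_0-1$ has conditional mean zero at every covariate value in this cell.

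For each $z$, the contribution of the unrevealed cells to the integral in \eqref{eq:LZ} is therefore a sum over $j$ of independent centered terms. The $j$th term is bounded by $\mu_{jz}=\mu(J=j,Z=z)$. By the Cauchy--Schwarz inequality, the expected sum over $z$ of the absolute contributions is at most
\[
\sum_z\Big(\sum_j\mu_{jz}^2\Big)^{1/2}\le\Big(m\sum_{j,z}\mu_{jz}^2\Big)^{1/2}\le\sqrt{m/k}.
\]
Adding the mass of the revealed cells, the expectation of \eqref{eq:LZ} is at most $\epsilon$ on average over $P$, and hence for some $P$. For that $P$, Markov's inequality gives $\Pr\{\cL_Z(F_P)>0\}\le4\epsilon$. \qed

\end{document}
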